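# The Sharp Signal Threshold for Conditional Strong Independence Screening with Non-Euclidean Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging genetics seeks the predictors that affect an object-valued response once covariates such as age are accounted for. Gao, Zhu, Hu, Pan and Wang (2025) measure this effect by the global conditional ball correlation. Their theorem asserts exact recovery among $p$ predictors when the signals are at least of order $n^{-\kappa}$, with $\kappa<1/2$ and $\log p=o(n^{(1-2\kappa)/3})$. We determine the signal strength that exact recovery requires. If the conditional laws are $s$-Hölder in a regularly distributed $d$-dimensional covariate, $0<s\le1$, and the response is nondegenerate, it is of order
$$
\frac{\log p}{n}+\left(\frac{\log p}{n^{2(2s+d)/(s+d)}}\right)^{s/(4s+d)} .
$$
A two-scale statistic with an explicit threshold attains this order, and no procedure does better. For $s=d=1$ the admissible range becomes $\kappa<3/5$ and $\log p=o(n^{\min\{1-\kappa,\,3-5\kappa\}})$. No moments are assumed, and the predictors may be arbitrarily rare variants.

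**Keywords:** Conditional ball correlation; exact recovery; minimax rate; non-Euclidean response; rare variants.

## 1. Introduction

Many phenotypes in brain imaging are shapes, curves or networks, for which a distance is available but linear operations are not. Genetic studies compare such a phenotype with a very large number of markers while adjusting for age or disease status. Some markers are rare, and their frequencies can vary with the covariates. It is therefore useful to know how weak an association can be, and how many markers can be examined, before the relevant ones can no longer be identified.

Sure independence screening originates with Fan and Lv (2008), and its conditional form with Barut, Fan and Verhasselt (2016). Wen et al. (2018) adjusted for confounders through conditional distance correlation, and Pan et al. (2019, 2020) developed ball correlation for object-valued data. Gao et al. (2025) joined these lines through conditional metric dependence (COME). Their Theorem 3 asserts exact recovery for signals of order $n^{-\kappa}$, $\kappa<1/2$, when $\log p=o(n^{\min\{1-2(\gamma+\kappa),\gamma\}})$. The best $\gamma$ gives the exponent $(1-2\kappa)/3$. Since then, Xu et al. (2026) have studied factor-adjusted Fréchet screening with $\log p=O(\sqrt n)$, while Zhang, Yang and Shao (2026) and Liu, Zhou and Xu (2026) have constructed conditional independence tests for random objects. Minimax theory for a single conditional independence test in total variation was developed by Canonne et al. (2018) and Neykov, Balakrishnan and Wasserman (2021).

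These results do not identify the weakest conditional ball correlation that permits exact recovery. A correlation has a denominator, and here the denominator is small wherever the predictor is nearly constant.

We find this threshold up to constants, in every covariate dimension. Theorem 1 gives a procedure and Theorem 2 a matching lower bound. The critical signal exponent is
$$
\kappa^*=\frac{2s(2s+d)}{(s+d)(4s+d)} .
$$
It lies below the exponent $4s/(4s+d)$ for testing in squared $L_2$ distance (Ingster, 1987). It also lies below the exponent $2s/(2s+d)$ for goodness of fit in squared Hellinger distance (Gerber and Polyanskiy, 2022). The reason is that a region where a rare variant carries signal can be confused with one where it is somewhat less rare and carries none.

Theorem 3 allows any covariate law. For a bounded or Gaussian scalar covariate, it replaces $(1-2\kappa)/3$ by the optimal exponent $1-\kappa$ for all $\kappa<1/2$. Our conditions differ from those of Gao et al. (2025), and Proposition 1 shows that some change is necessary.

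Section 2 fixes notation and states the problem. Section 3 presents the procedure and its theory, and Section 4 concludes. Proofs are collected in the Supplementary Material that follows.

## 2. Preliminaries

### 2.1 Notations

We observe $n$ independent copies of $(X_1,\dots,X_p,Y,Z)$, where $X_r\in\mathbb R^{d_r}$, $Z\in\mathbb R^d$, and $Y$ lies in a Polish metric space $(\mathcal Y,\rho)$. When one predictor is under discussion, we call it $X$, put $W=(X,Y)$, and use subscripts for observations. We set $0/0=0$.

Let $\bar B(x,x')$ be the closed ball centred at $x$ whose radius is the distance from $x$ to $x'$. A *box* is a product $B=B_1\times B_2$ of closed balls in the predictor and response spaces. Put $B(w,w')=\bar B(x,x')\times\bar B(y,y')$. For a law $\mu$ of $W$ with marginals $\mu^X,\mu^Y$, define
$$
\Delta_\mu(B)=\mu(B)-\mu^X(B_1)\mu^Y(B_2),\qquad a(\mu)=1-\max_x\mu^X(\{x\}),
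$$
$$
V(\mu)=\iint\Delta_\mu(B(w,w'))^2\,\mu(dw)\mu(dw').
$$
For a binary predictor, $a(\mu)$ is the frequency of the rarer value. We write $\mu_z,\Delta_z,a_z$ for the law of $W$ given $Z=z$ and its functionals, and $\mu_J,\Delta_J,a_J$ when conditioning on $Z\in J$.

**Definition 1** (Gao et al., 2025). The conditional ball covariance is $\mathcal V^2(X,Y|Z)=V(\mu_Z)$. The global conditional ball correlation of the $r$th predictor is
$$
\tau_r=\mathbb E\,\frac{\mathcal V^2(X_r,Y|Z)}{\{\mathcal V^2(X_r,X_r|Z)\,\mathcal V^2(Y,Y|Z)\}^{1/2}} .
$$

Given $W_1,\dots,W_6$, let $I_i^X$ indicate that $X_i\in\bar B(X_1,X_2)$, and define $I_i^Y$ likewise. The kernel used by Gao et al. factors as
$$
\zeta=\tfrac14(I_3^X-I_6^X)(I_3^Y-I_6^Y)(I_4^X-I_5^X)(I_4^Y-I_5^Y).
$$
Its mean under $\mu^{\otimes6}$ is $V(\mu)$. Let $\psi_r(z_1,\dots,z_6)$ be its mean under $\mu_{z_1}\otimes\dots\otimes\mu_{z_6}$.

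### 2.2 Problem formulation

Let $\mathcal I$ be the set of $r$ for which $X_r$ and $Y$ are conditionally independent given $Z$, and let $\mathcal A$ be its complement. A selector $\hat{\mathcal M}$ has the strong screening property if $\mathbb P(\hat{\mathcal M}=\mathcal A)\to1$. We ask how small $\min_{r\in\mathcal A}\tau_r$ may be for this to hold uniformly over a smoothness class. The size of $\mathcal A$ and the dependence among the predictors are unrestricted.

## 3. Methods

This section constructs the statistic, gives its screening property, and shows that the property cannot be improved.

### 3.1 A two-scale COME statistic

Fix a smoothness $s\in(0,1]$ and a confidence parameter $\ell\ge1$, typically of order $\log p$. Put
$$
\nu=d/s,\qquad \alpha=n^{-s/(s+d)},\qquad K=n\alpha=\alpha^{-\nu},\qquad t=\min\{1,(\ell/K)^{1/(4+\nu)}\}.
$$
Divide $[0,1]^d$ into $\lceil\alpha^{-1/s}\rceil^d$ equal *coarse* cubes $J$. Divide each of these into $\lceil t^{-1/s}\rceil^d$ equal *fine* cubes $F$. For each predictor, proceed as follows.

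**(i) Blocks.** If $N_J$ observations have $Z\in J$, form from them, in index order, $n_J=\min\{\lfloor N_J/6\rfloor,\lfloor1/\alpha\rfloor\}$ disjoint blocks of six. A block $W_1,\dots,W_6$ supplies the two boxes
$$
\bar B(X_1,X_2)\times\bar B(Y_1,Y_2),\qquad \bar B(X_1,X_2)\times\bar B(Y_1,Y_3),
$$
and the function
$$
\xi(B)=\{1_{B_1}(X_4)-1_{B_1}(X_5)\}\{1_{B_2}(Y_4)-1_{B_2}(Y_6)\}.
$$
Its *label* is the fine cube containing $Z_4$. It is *discordant* if $X_4\ne X_5$.

**(ii) Local statistics.** Let $M_F$ count the discordant blocks with label $F$. Put $M_J=\sum_{F\subset J}M_F$ and $m_F=\lfloor M_F/2\rfloor$. If $m=m_F\ge1$, let $\xi_1,\dots,\xi_{2m}$ be the functions of the first $2m$ such blocks. Let $\hat\pi_F$ be the empirical distribution of the boxes of the first $m$, and set
$$
U_F=\frac1m\int\Big(\sum_{i=1}^m\xi_i\Big)\Big(\sum_{i=m+1}^{2m}\xi_i\Big)\,d\hat\pi_F .
$$

**(iii) Selection.** With sums over the pairs $F\subset J$ having $M_F\ge2$, define
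$$
\omega_J=\frac{t^2}{4}\Big(t^\nu+\frac1{M_J}\Big),\qquad T_r=\sum\omega_JU_F,\qquad Q_r=\sum\omega_J^2,
$$
and select
$$
\hat{\mathcal M}=\{r:\ T_r>Q_r+4\ell\}.
$$

The fine cubes resolve the signal. The coarse counts $M_J$ give more weight to regions where the predictor seldom varies.

Several ingredients are known. Binning the covariate follows Neykov et al. (2021), and dividing by observed counts follows Chan et al. (2014). The bias of $\xi$ is a product of two errors, as in Shah and Peters (2020). The second box has independent radii, as in Blum, Kiefer and Rosenblatt (1961).

### 3.2 Strong screening property

We use the following conditions, with a constant $A\ge32$.

- **(A1)** $d_r\le A$ for all $r$, and $\mathcal V^2(Y,Y|Z)\ge1/A$ almost surely.
- **(A2)** $Z$ has a density on $[0,1]^d$ with values in $[1/A,A]$.
- **(A3)** For every predictor, $\sup_E|\mu_z(E)-\mu_{z'}(E)|\le A\|z-z'\|^s$, the supremum being over Borel sets.

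The response part of (A1) holds whenever distances between responses have conditionally no ties, since then $\mathcal V^2(Y,Y|Z)=1/30$. Some condition of this kind is needed. If $Y$ is a very rare indicator and one predictor equals it, that predictor has $\tau_r=1$, although the sample may contain only zeros. Conditions (A2) and (A3) are standard design and smoothness assumptions, and Section 3.4 relaxes them. Nothing bounds $\mathcal V^2(X_r,X_r|Z)$ from below.

Define
$$
\varepsilon_n(\ell)=\frac\ell n+\alpha\Big(\frac\ell K\Big)^{1/(4+\nu)}=\frac\ell n+\left(\frac{\ell}{n^{2(2s+d)/(s+d)}}\right)^{s/(4s+d)} .
$$

**Theorem 1** (Strong screening property). *There are $C_0$ and $n_0$, depending only on $(A,s,d)$, such that the following holds under (A1)–(A3) for all $n\ge n_0$, $p\ge1$ and $\ell\ge1$. First,*
$$
\mathbb P(\hat{\mathcal M}\subseteq\mathcal A)\ge1-3|\mathcal I|e^{-\ell}.
$$
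*If moreover $\min_{r\in\mathcal A}\tau_r\ge C_0\varepsilon_n(\ell)$, then*
$$
\mathbb P(\mathcal A\subseteq\hat{\mathcal M})\ge1-5|\mathcal A|e^{-\ell},\qquad \mathbb P(\hat{\mathcal M}=\mathcal A)\ge1-5pe^{-\ell}.
$$

The constants do not depend on the response space. The rule does not use $A$, $|\mathcal A|$ or the signal strength, so it also determines the model size.

### 3.3 Optimality

Let $\mathcal P(\varepsilon)$ be the class of laws satisfying (A1)–(A3) and $\min_{r\in\mathcal A}\tau_r\ge\varepsilon$.

**Theorem 2** (Lower bound). *Suppose that $\mathcal Y$ has at least two points. There is $c_0=c_0(s,d)>0$ such that, for every $p\ge2$, every selector $\tilde{\mathcal M}$, and $\varepsilon=c_0\min\{1,\varepsilon_n(\log p)\}$,*
$$
\inf_{\mathcal P(\varepsilon)}\mathbb P(\tilde{\mathcal M}=\mathcal A)\le p^{-1/4}+o(1)\qquad(n\to\infty).
$$
*The remainder depends only on $(n,s,d)$.*

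Take $\ell=\log(5p/\beta)$ in Theorem 1, with a fixed error probability $\beta$. The two theorems then match, with no logarithmic gap. Solving $\varepsilon_n(\ell)\asymp n^{-\kappa}$ for $\ell$ gives the following form.

**Corollary 1.** *Let $c,\kappa>0$ and*
$$
e(\kappa)=\min\Big\{1-\kappa,\ \frac{2(2s+d)}{s+d}-\kappa\Big(4+\frac ds\Big)\Big\},
$$
*which is positive exactly when $\kappa<\kappa^*$.*

*(i) If $\kappa<\kappa^*$ and $\log p=o(n^{e(\kappa)})$, the rule with $\ell=\log(pn^2)$ has error probability at most $5n^{-2}$ on $\mathcal P(cn^{-\kappa})$ for all large $n$.*

*(ii) If $\log p/n^{e(\kappa)}\to\infty$, no selector has the strong screening property uniformly on this class.*

The next statement explains why the conditions of Gao et al. (2025) cannot be kept unchanged. Their smoothness condition (C4) asks that $\psi_r$ be Lipschitz in its first argument.

**Proposition 1.** *Let $d\ge1$, $2/5<\kappa<1/2$ and $p=n$. There are families of laws, with $Z$ uniform and $Y,X_1,\dots,X_p$ binary, such that $\min_{r\in\mathcal A}\tau_r\ge n^{-\kappa}/64$ and each $\psi_r$ is Lipschitz in all six arguments with a constant independent of $n$. On these families, the worst-case probability of exact recovery tends to zero for every selector.*

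These laws have finite predictor and response spaces and a bounded covariate, so they also satisfy the other distributional conditions of that paper. Its Theorem 3 therefore cannot hold uniformly over laws obeying its conditions with fixed constants.

### 3.4 Arbitrary covariate laws

Let $Z$ have any law. Fix $L$ disjoint Borel cells whose union has probability at least $1-\delta$, where $\delta\le1$. Suppose that each predictor satisfies one of the following.

- **(B1)** $|\mu_z(B)-\mu_{z'}(B)|\le\delta$ for all boxes $B$ and all $z,z'$ in the same cell.
- **(B2)** $|\psi_r(z_1,\dots,z_6)-\psi_r(z,\dots,z)|\le\delta$ whenever the seven points lie in one cell, and $\mathcal V^2(X_r,X_r|Z)\ge1/A$.

Condition (B1) involves only boxes, so the conditional laws may be mutually singular. Condition (B2) corresponds to imposing (C4) of Gao et al. on all six arguments and bounding the denominator.

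Apply steps (i) and (ii) with these cells as both the coarse and the fine partition. Take $n_J=\lfloor N_J/6\rfloor$ and keep only the first box of each block. Let $T_r^\circ=\sum_{J:M_J\ge2}U_J$.

**Theorem 3.** *Assume (A1) and the conditions above, and let $b_n\ge A\delta+(L+4\ell)/n$. There is $C_1=C_1(A)$ such that $\min_{r\in\mathcal A}\tau_r\ge C_1b_n$ implies*
$$
\mathbb P\big(\{r:T_r^\circ>nb_n\}=\mathcal A\big)\ge1-3pe^{-\ell}.
$$

Suppose that $Z$ is bounded and the quantities in (B1) or (B2) are uniformly Lipschitz. Cubes of side $n^{-1/(1+d)}$ then give strong screening for
$$
\kappa<1/(1+d),\qquad \log p=o(n^{1-\kappa}).
$$
The same holds for Gaussian $Z$, since covering $[-\log n,\log n]^d$ changes $L$ only by logarithmic factors. A binary covariate merely doubles $L$, so age together with disease status counts as $d=1$. The first construction in Section S.3 shows that the exponent $1-\kappa$ is optimal for every law of $Z$.

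## 4. Conclusion and Discussion

Exact recovery by conditional ball correlation has two regimes. For signals above $n^{-s/(s+d)}$, the only cost is the multiplicity term $\log p/n$. Below that level, the local frequency of a rare predictor can no longer be estimated to within a constant factor, and the second term of $\varepsilon_n$ takes over.

Our guarantees concern selection by a new statistic. They do not give a deviation bound for the kernel estimator of $\tau_r$ used by Gao et al. (2025). The constants have not been optimized, and we have not studied finite-sample performance. We also leave open adaptation to unknown $s$, the case $s>1$, and the sharp threshold in the second regime without (A2).

## Supplementary Material

The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ involve only $(A,s,d)$. In Lemma 1 and Section S.4 they involve only $A$.

If $S$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{\pm S}\le\exp\{(e^{\pm1}-1)\mathbb ES\}$. Hence each of
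$$
S\le2\mathbb ES+\ell,\qquad S\ge\tfrac12\mathbb ES-\ell\tag{1}
$$
fails with probability at most $e^{-\ell}$.

### S.1 Auxiliary results

Put $D(z)=V(\mu_z)/a_z$.

**Lemma 1.** *(i) We have $|\Delta_\mu|\le a(\mu)$, and so $D(z)\le a_z$. If $\mu$ and $\mu'$ differ by at most $\delta$ on every box, then $|\Delta_\mu-\Delta_{\mu'}|\le3\delta$ and $|a(\mu)-a(\mu')|\le\delta$.*

*(ii) Under (A1), $\tau_r\lesssim\mathbb ED(Z)$.*

*Proof.* (i) Let $x_0$ be a point of maximal mass. Then
$$
\Delta_\mu(B)=\mathbb E[\{1_{B_1}(X)-1_{B_1}(x_0)\}\{1_{B_2}(Y)-\mu^Y(B_2)\}],
$$
and the integrand vanishes when $X=x_0$. The other claims follow because marginal ball probabilities are limits of box probabilities, and singletons are balls.

(ii) Let $X$ have any law on $\mathbb R^k$, $k\le A$, with largest atom $1-a$. Its ball covariance with itself is $v=\mathbb E\{\Phi^2(1-\Phi)^2\}$, where $\Phi=\mu^X(\bar B(X_1,X_2))$. It suffices to prove $v\gtrsim a^2$.

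If $a\le1/2$, the event $X_1=X_2=x_0$ gives $v\ge(1-a)^4a^2\ge a^2/16$.

Let $a>1/2$. Since $\mathbb P(\Phi\le x)\le x$,
$$
\mathbb P(\|X_1-X_2\|<\|X_1-X_3\|)=\mathbb E(1-\Phi)\le\inf_{x>0}(x+\sqrt v/x)=2v^{1/4}.
$$
Take $k+2$ independent copies of $X$. The first two differ with probability at least $a$. In that case the copies are not all equidistant, because $\mathbb R^k$ contains no $k+2$ distinct equidistant points. Some ordered triple of distinct indices then satisfies the displayed strict inequality. Thus $1/2\le2(k+2)^3v^{1/4}$. ∎

Let $\mathcal F$ be the $\sigma$-field recording the coarse cube of every observation. Given $\mathcal F$, the observations are independent, and those in $J$ have the law conditioned on $Z\in J$. For a block in $J$, let $\pi_J^1,\pi_J^2$ be the laws of its two boxes, and put
$$
\|f\|_J^2=\tfrac12\int f^2d\pi_J^1+\tfrac12\int f^2d\pi_J^2 .
$$
For $F\subset J$, define
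$$
q_F=\mathbb P(X_4\ne X_5\mid Z_4\in F),\qquad g_F(B)=\mathbb E\{\xi(B)\mid Z_4\in F\},\qquad \vartheta_F=\|g_F\|_J^2/q_F^2 .
$$
Since $\xi$ vanishes unless the block is discordant, $|g_F|\le q_F$ and $\vartheta_F\le1$. Let $\mathcal G\supset\mathcal F$ record, in addition, each block's label and whether it is discordant.

**Lemma 2.** *Given $\mathcal G$, the $U_F$ are independent, and for $0\le\omega\le1/2$,*
$$
\mathbb E(e^{\omega U_F}|\mathcal G)\le e^{\omega^2+4\omega m_F\vartheta_F},\qquad \mathbb E(e^{-\omega U_F}|\mathcal G)\le e^{\omega^2-\omega m_F\vartheta_F/2}.
$$

*Proof.* Condition on $\mathcal G$ and write $m=m_F$. Different $U_F$ use different blocks, so they are independent. The functions $\xi_1,\dots,\xi_{2m}$ are independent, take values in $[-1,1]$, and have mean $\theta=g_F/q_F$. They are also independent of the boxes.

Fix $B$. Let $x,x'$ be the two sums in $U_F$, evaluated at $B$ and divided by $\sqrt m$, and put $u=\sqrt m\,\theta(B)$. By Hoeffding's lemma, their moment generating functions are bounded on $\mathbb R$ by that of $N(u,1)$. Replace first $x'$ and then $x$ by independent $N(u,1)$ variables. For $|\omega|\le1/2$ this gives
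$$
\mathbb Ee^{\omega xx'}\le(1-\omega^2)^{-1/2}e^{\omega u^2/(1-\omega)}\le e^{\omega^2+\omega u^2/(1-\omega)} .
$$

Put $\Theta=m\int\theta^2d\hat\pi_F$. Apply Jensen's inequality under $\hat\pi_F$ to $\omega xx'-\omega u^2/(1-\omega)$. Given the boxes, $e^{\omega U_F}$ then has mean at most $e^{\omega^2+\omega\Theta/(1-\omega)}$. Since $\Theta$ is a sum of $m$ independent $[0,1]$-valued variables with mean $\vartheta_F$,
$$
\mathbb Ee^{\omega U_F}\le\exp\{\omega^2+m\vartheta_F(e^{\omega/(1-\omega)}-1)\}.
$$
Finally, $e^{\omega/(1-\omega)}-1\le4\omega$ and $e^{-\omega/(1+\omega)}-1\le-\omega/2$ on $[0,1/2]$. ∎

Assume (A1)–(A3) until the end of Section S.2, and put $\delta=A\sqrt d\,\alpha$. In total variation, $\mu_z$ varies by at most $\delta$ on a coarse cube and by at most $\delta t$ on a fine cube. Write $P$ for the law of $Z$. For $F\subset J$,
$$
P(J)\asymp1/K,\qquad P(F|J)\asymp t^\nu,\qquad a_J\le q_F\le2a_J+\delta.\tag{2}
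$$
The lower bound on $q_F$ holds because $X_5$ has no atom heavier than $1-a_J$. The upper bound follows by comparing $X_4$ and $X_5$ with a point of maximal $\mu_J^X$-mass. Also, since $\ell\ge1$,
$$
Kt^{4+\nu}\le\ell,\qquad \alpha/t\le\alpha^{4/(4+\nu)}.\tag{3}
$$

Define
$$
H_J=\frac{\sum_{F\subset J}P(F|J)\|g_F\|_J^2}{a_J+\alpha},\qquad H=\sum_JP(J)H_J .
$$
By (2), $H_J\lesssim1$. The boxes are drawn from a coarse cube, whose oscillation $\delta$ can be much larger than the signal. The next lemma shows that the resulting loss is only of order $\alpha t$.

**Lemma 3.** *We have $\tau_r\lesssim H+\sqrt{\alpha H}+\alpha t$.*

*Proof.* By Lemma 1 and Jensen's inequality, it suffices to show that
$$
\mathbb E\{D(Z)|Z\in J\}\lesssim H_J+\sqrt{\alpha H_J}+\alpha t.\tag{4}
$$
Expanding $\xi$ gives
$$
g_F(B)=\Delta_F(B)+(\mu_F^X-\mu_J^X)(B_1)\,(\mu_F^Y-\mu_J^Y)(B_2).
$$
Hence, for $z\in F$, we have $|\Delta_z-g_F|\le\eta:=3\delta t+\delta^2$, and $\eta\lesssim\alpha t$ by (3). Let $\pi_z$ be the law of $B(W,W')$ under $\mu_z^{\otimes2}$. It is within $2\delta$ of $\pi_J^1$ in total variation.

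*Case 1: $a_J\le2\delta$.* Here $|\Delta_z|\le a_z\le3\delta$, so
$$
D(z)\le\frac1{a_z}\int\Delta_z^2d\pi_J^1+2\delta a_z\le\Big(\int\Delta_z^2d\pi_J^1\Big)^{1/2}+6\delta^2\le\sqrt2\|g_F\|_J+\eta+6\delta^2 .
$$
Averaging over $J$ and using $a_J+\alpha\lesssim\alpha$ gives (4).

*Case 2: $a_J>2\delta$.* Here $a_z\asymp a_J\asymp a_J+\alpha$. Since $|\Delta_z-\Delta_J|\le3\delta$,
$$
\Delta_z^2\le\min(\Delta_z^2,36\delta^2)+4\Delta_J^2.\tag{5}
$$
The $\pi_z$-integral of the first term is at most $4\|g_F\|_J^2+2\eta^2+72\delta^3$. After division by $a_z$ and averaging, it contributes at most $C(H_J+\alpha t)$.

For the second term, let $\gamma(w)$ be the supremum of $|\Delta_J|$ over boxes centred at $w$. Rational radii suffice, so $\gamma$ is measurable. Put $\Gamma=\int\gamma^2d\mu_J$. Replace the law $\mu_z$ of the point defining the radii by $\mu_J$, and then average the law of the centre over $z$. This gives
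$$
\mathbb E\Big(\int\Delta_J^2d\pi_Z\,\Big|\,Z\in J\Big)\le\int\Delta_J^2d\pi_J^1+\delta\Gamma.\tag{6}
$$
Since $\Delta_J=\sum_FP(F|J)g_F$, we have $\|\Delta_J\|_J^2\lesssim a_JH_J$. This controls the first term on the right.

To bound $\Gamma$, fix a centre and write $\Delta(u,v)$ for $\Delta_J$ on the box with radii $(u,v)$. Let $\Phi,\Psi$ be the distribution functions, under $\mu_J$, of the two distances to the centre. The inequality $|\operatorname{Cov}(1_E,1_{E'})|\le\mathbb P(E)$ shows that $x:=|\Delta(u,v)|\le\min\{\Phi(u),\Psi(v)\}$ and that
$$
|\Delta(u,v)-\Delta(u',v')|\le|\Phi(u)-\Phi(u')|+|\Psi(v)-\Psi(v')| .
$$
A radius $u'$ drawn from $\Phi$ satisfies $u'\le u$ and $\Phi(u')\ge\Phi(u)-x/4$ with probability at least $x/4$, even if $\Phi$ has atoms. The same is true for $\Psi$. Given the centre, the radii of the second box are independent, so $\mathbb E\Delta(u',v')^2\ge(x/4)^2(x/2)^2=x^4/64$. Taking the supremum over $(u,v)$ and integrating over the centre,
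$$
\Gamma^2\le\int\gamma^4d\mu_J\le128\|\Delta_J\|_J^2\lesssim a_JH_J .
$$
Also $\Gamma\le a_J^2$, and hence $(\Gamma/a_J)^3\lesssim H_J$.

By (6), the second term of (5) therefore contributes at most $C(H_J+\alpha H_J^{1/3})$. Finally,
$$
\alpha H_J^{1/3}=(\alpha^2)^{1/3}\big(\sqrt{\alpha H_J}\big)^{2/3}\le\alpha^2+\sqrt{\alpha H_J},
$$
and $\alpha^2\le\alpha t$. This proves (4). ∎

### S.2 Proof of Theorem 1

Fix $r$ and put
$$
S_1=t^{2+\nu}\sum_Fm_F\vartheta_F,\qquad S_2=t^2\sum_J\frac1{M_J}\sum_{F\subset J}m_F\vartheta_F .
$$
The weights $\omega_J$ are $\mathcal G$-measurable and at most $1/2$. By Lemma 2 and Markov's inequality, each of
$$
T_r\le Q_r+S_1+S_2+\ell,\qquad T_r\ge\tfrac18(S_1+S_2)-Q_r-\ell\tag{7}
$$
fails with probability at most $e^{-\ell}$.

In Steps 1–3, expectations are conditional on $\mathcal F$. Then $S_2$ is a sum over $J$ of independent $[0,1]$-valued variables. Likewise, $t^{2+\nu}\sum M_F\vartheta_F$, taken over any $\mathcal F$-measurable set of fine cubes, is such a sum over blocks.

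**Step 1: counts.** Put $\lambda_F=\mathbb EM_F=n_JP(F|J)q_F$ and $\lambda_J=\mathbb EM_J$. By (2), $\lambda_J\ge n_Ja_J$. Since $n_J\alpha\le1$, it follows that
$$
\lambda_F\lesssim t^\nu\max(1,\lambda_J).\tag{8}
$$
The counts are multinomial, so $\mathbb EM_F(M_F-1)\le\lambda_F^2$ and
$$
\mathbb E\{M_F(M_F-1)|M_J\}=M_J(M_J-1)\lambda_F^2/\lambda_J^2 .
$$
Therefore
$$
\mathbb E\frac{M_F(M_F-1)}{M_J^i}\le\frac{\lambda_F^2}{\max(1,\lambda_J)^i},\qquad i=1,2.\tag{9}
$$

There are $\asymp Kt^{-\nu}$ fine cubes, so
$$
Q_r\lesssim Kt^{4+\nu}+t^4\sum_J\frac{\#\{F\subset J:M_F\ge2\}}{M_J^2}.
$$
By (8) and (9), the last term has mean at most $CKt^{4+\nu}$. Its summands are independent and lie in $[0,1]$. By (1) and (3),
$$
Q_r\le C\ell\tag{10}
$$
with probability at least $1-e^{-\ell}$.

**Step 2: inactive predictors.** If $r\in\mathcal I$, then
$$
g_F(B)=\mathbb E\{(\mu_Z^X-\mu_J^X)(B_1)\,(\mu_Z^Y-\mu_J^Y)(B_2)\mid Z\in F\}.
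$$
Both factors have modulus at most $\delta$, and the modulus of the first has mean at most $q_F$. Thus $|g_F|\le\min(\delta^2,\delta q_F)$, which gives $q_F\vartheta_F\le\delta^3$.

Put $S_1'=t^{2+\nu}\sum_FM_F\vartheta_F\ge S_1$. Using $m_F\le M_F(M_F-1)$ with (8), (9) and (3),
$$
\mathbb ES_1'+\mathbb ES_2\lesssim t^{2+\nu}\sum_F\lambda_F\vartheta_F\lesssim t^{2+\nu}n\alpha^3=Kt^{4+\nu}(\alpha/t)^2\le\ell\,\alpha^{8/(4+\nu)} .
$$
For $n\ge n_0$ the left side is at most $\ell/2$. By (1) and (7), $T_r\le Q_r+4\ell$ with probability at least $1-3e^{-\ell}$.

**Step 3: signal in well-populated cubes.** Call $J$ *good* if $N_J\ge nP(J)/2$, and *bad* otherwise. For $n\ge n_0$, a good cube satisfies
$$
n_J\ge8,\qquad n_J\asymp nP(J)\asymp1/\alpha,\qquad 1+\lambda_J\lesssim n_J(a_J+\alpha).
$$
For $F$ in a good cube $J$, put $e_F=t^{2+\nu}nP(F)\|g_F\|_J^2/(a_J+\alpha)$.

Let $\sum'$ run over those $F$ in good cubes with $\lambda_F\ge4$. For them, $m_F\ge M_F/2-\lambda_F/8$. By (1) and (2), with probability at least $1-e^{-\ell}$,
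$$
S_1\ge\tfrac18t^{2+\nu}{\sum}'\lambda_F\vartheta_F-\ell\ge c{\sum}'e_F-\ell .
$$

Now let $F$ lie in a good cube and have $\lambda_F<4$. The binomial formula gives $\mathbb P(M_F=2)\ge e^{-8}\lambda_F^2/4$, and $\mathbb E(M_J|M_F=2)\le2+\lambda_J$. By Jensen's inequality,
$$
t^2\vartheta_F\,\mathbb E\frac{m_F}{M_J}\gtrsim\frac{t^2\lambda_F^2\vartheta_F}{1+\lambda_J}=\frac{t^2n_J^2P(F|J)^2\|g_F\|_J^2}{1+\lambda_J}\gtrsim e_F .
$$
Apply (1) to $S_2$ and add the two bounds. With probability at least $1-2e^{-\ell}$,
$$
S_1+S_2\ge c\,t^{2+\nu}n\sum_{J\text{ good}}P(J)H_J-2\ell.\tag{11}
$$

**Step 4: bad cubes.** If all cubes in a given family are bad, their union contains less than half its expected number of observations. By the binomial Chernoff bound, this has probability at most $\prod e^{-nP(J)/8}$, the product being over the family.

Put $x_J=c\,nP(J)H_J$, with $c$ so small that $x_J\le nP(J)/16$. Expanding the product, we obtain for $n\ge n_0$
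$$
\mathbb E\prod_J\{1+(e^{x_J}-1)1_{J\text{ bad}}\}\le\prod_J\{1+x_Je^{-nP(J)/16}\}\le\exp\Big(\tfrac12\sum_Jx_J\Big).
$$
The left side equals $\mathbb E\exp(\sum_{J\text{ bad}}x_J)$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$
n\sum_{J\text{ good}}P(J)H_J\ge\tfrac12nH-C\ell.\tag{12}
$$

**Step 5: active predictors.** Combine (7), (10), (11) and (12). With probability at least $1-5e^{-\ell}$,
$$
T_r-Q_r\ge c\,t^{2+\nu}nH-C\ell.\tag{13}
$$
Put $\varepsilon_0=\alpha t+\ell/n\le\varepsilon_n(\ell)$. If $\tau_r\ge C_0\varepsilon_0$, Lemma 3 gives $H\ge C'\min(\varepsilon_0,\varepsilon_0^2/\alpha)$, where $C'\to\infty$ as $C_0\to\infty$.

If $t<1$, this minimum is at least $\alpha t^2$, and $n\alpha t^{4+\nu}=\ell$. If $t=1$, it is at least $\ell/n$. In both cases $t^{2+\nu}nH\ge C'\ell$, so the right side of (13) exceeds $4\ell$ once $C_0$ is large. Union bounds over $\mathcal I$ and $\mathcal A$ complete the proof. ∎

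### S.3 Proofs of Theorem 2 and Proposition 1

Label two points of $\mathcal Y$ by $\pm1$. Let $Y$ be uniform on them and independent of a uniform $Z$. Given $(Y,Z)$, the predictors are independent Bernoulli variables with
$$
\mathbb P(X_r=1|Y,Z)=f_r(Z)+u_r(Z)Y .
$$
Then $\mathcal V^2(Y,Y|Z)=1/32$, so (A1) and (A2) hold.

Only boxes with $W_1=W_2$ contribute to $V(\mu_z)$, and on them $|\Delta_z|=|u_r(z)|/2$. Hence $V(\mu_z)\ge u_r(z)^2/16$. Since $\mathcal V^2(X_r,X_r|Z)\le f_r(Z)^2$,
$$
\tau_r\ge\int\frac{u_r^2}{4f_r}\,dz.\tag{14}
$$

We use the following reduction. Suppose that laws $\mathbb P_0,\dots,\mathbb P_p$ of the data satisfy $\mathbb E_0(d\mathbb P_r/d\mathbb P_0)^2\le\sqrt p$. Two applications of the Cauchy–Schwarz inequality give
$$
\frac1p\sum_{r=1}^p\mathbb P_r(\tilde{\mathcal M}=\{r\})\le p^{-3/4}\sum_{r=1}^p\mathbb P_0(\tilde{\mathcal M}=\{r\})^{1/2}\le p^{-1/4}.\tag{15}
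$$

**First construction.** Take every $f_j=1/2$, and put $\varepsilon=\min\{1,\log p/(2n)\}$. Under $\mathbb P_0$ all $u_j$ vanish. Under $\mathbb P_r$, set $u_r=\sqrt\varepsilon/2$ and keep the others zero. Then $\tau_r\ge\varepsilon/8$, and the likelihood ratio has second moment $(1+\varepsilon)^n\le\sqrt p$. Thus (15) applies. The laws $\mu_z$ do not depend on $z$, so the construction works for any law of $Z$ and satisfies (A3), (B1) and (B2).

**Second construction.** We use the random signs of Ingster (1987), placed at a low frequency level as in Gerber and Polyanskiy (2022). We hide them among heavier regions, a device from discrete closeness testing (Batu et al., 2013; Chan et al., 2014). Here smoothness forces the heavy regions and the signs onto different spatial scales, which produces the exponent $\kappa^*$.

Choose integers $k,j\ge1$, and put $K_0=k^d$, $N=(kj)^d$ and $\alpha_0=K_0/n$. Suppose that $0<\varepsilon\le\alpha_0\le1/4$. Divide $[0,1]^d$ into $K_0$ equal cubes $J$. Within each $J$, divide the concentric cube of half the side into $j^d$ equal cubes $F$. For a cube $G$ of side $h$, put
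$$
\varphi_G(z)=\min\{1,4\operatorname{dist}(z,\mathbb R^d\setminus G)/h\}.
$$

Independently for each predictor and each $J$, declare $J$ *heavy* or *light* with probability $1/2$, and set
$$
f=\varepsilon+(\alpha_0-\varepsilon)\sum_{J\text{ heavy}}\varphi_J .
$$
Inactive predictors have $u=0$. The single active predictor has
$$
u=\varepsilon\sum_{J\text{ light}}\sum_{F\subset J}\sigma_F\varphi_F,
$$
with independent uniform signs $\sigma_F$.

Consider the family of resulting laws in which the active predictor has at least $K_0/4$ light cubes. By (14), its signal is at least $4^{-d-2}\varepsilon$. By Hoeffding's inequality, the family has prior probability at least $1-e^{-K_0/8}$.

**Lemma 4.** *If $448\,n^2\varepsilon^4/(\alpha_0^2N)\le\log p$, then on this family every selector has worst-case success probability at most $p^{-1/4}+e^{-n/4}+e^{-K_0/8}$.*

*Proof.* Let the sample size be Poisson with mean $2n$, and apply the selector to the first $n$ observations. Fewer are available with probability at most $e^{-n/4}$. Let $\mathbb P_r$ be the mixture in which $r$ is active, and $\mathbb P_0$ the mixture in which no predictor is.

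Given the observed $(Y,Z)$, the predictor columns are independent under each mixture. Thus $d\mathbb P_r/d\mathbb P_0$ is the likelihood ratio of the $(X_r,Y,Z)$ point process alone. Its restrictions to the cubes $J$ are independent under both mixtures.

Fix $J$. Let $R_h$, $R_0$ and $R_\sigma$ be the laws of the restricted process when $J$ is heavy, light without signal, and light with signs $\sigma$. Write $f_h$ for $f$ on a heavy cube. Poisson processes with intensities $i,i',i_h$ satisfy
$$
\int\frac{dR\,dR'}{dR_h}=\exp\int\frac{(i-i_h)(i'-i_h)}{i_h}.
$$
Summing over $X$ and averaging over $Y$ gives
$$
\int\frac{dR_\sigma dR_{\sigma'}}{dR_h}=\exp\Big\{2n\int_J\frac{(f_h-\varepsilon)^2+u_\sigma u_{\sigma'}}{f_h(1-f_h)}dz\Big\}=\exp\Big(b+v\sum_{F\subset J}\sigma_F\sigma_F'\Big).
$$
Here $0\le b\le4n\alpha_0/K_0=4$. Also $0\le v\le4n\varepsilon^2/(\alpha_0N)$, because $f_h=\alpha_0$ on every $F$. The identity remains true when $\sigma$ or $\sigma'$ is replaced by zero.

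Put $\bar R=\mathbb E_\sigma R_\sigma$. The $\chi^2$ divergence of $(\bar R+R_h)/2$ from $(R_0+R_h)/2$ is at most
$$
\frac12\int\frac{(d\bar R-dR_0)^2}{dR_h}=\frac{e^b}2\{(\cosh v)^{j^d}-1\}\le28(e^{j^dv^2/2}-1)\le e^{14j^dv^2}-1 .
$$
Multiplying over $J$,
$$
\mathbb E_0(d\mathbb P_r/d\mathbb P_0)^2\le\exp\{224\,n^2\varepsilon^4/(\alpha_0^2N)\}\le\sqrt p .
$$
Now apply (15) and add the two exceptional probabilities. ∎

**Proof of Theorem 2.** Take $k=\lfloor n^{1/(s+d)}\rfloor$. Then $\alpha_0\asymp\alpha$, $K_0\asymp K$ and $\alpha_0\le k^{-s}$. For a small $c\le1$, put
$$
\varepsilon=c\,\alpha_0\min\{1,(\log p/K_0)^{1/(4+\nu)}\},\qquad j=\lfloor\varepsilon^{-1/s}/k\rfloor\ge1 .
$$
With $h=\|z-z'\|$, the total variation distance between $\mu_z$ and $\mu_{z'}$ is at most
$$
|f(z)-f(z')|+|u(z)-u(z')|\le\alpha_0\min(1,4kh)+2\varepsilon\min(1,4kjh)\le12h^s .
$$
Thus (A3) holds.

Since $N\ge2^{-d}\varepsilon^{-\nu}$ and $K_0\alpha_0^\nu\le1$,
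$$
\frac{n^2\varepsilon^4}{\alpha_0^2N}\le2^dc^4K_0\alpha_0^\nu\log p\le2^dc^4\log p .
$$
Lemma 4 therefore applies for small $c$ and large $n$. The larger of the signals in the two constructions is at least $c_0\min\{1,\varepsilon_n(\log p)\}$, which proves the theorem. ∎

**Proof of Proposition 1.** Use the second construction with $d=1$. In higher dimensions, let it depend on the first coordinate only. Take $\varepsilon=n^{-\kappa}$, $k=\lfloor n^{2\kappa}\rfloor$ and $j=1$. For large $n$ we have $\varepsilon\le\alpha_0\le1/4$, and
$$
n^2\varepsilon^4/(\alpha_0^2N)=O(n^{4-10\kappa})\to0 .
$$
Lemma 4 applies, with signal at least $\varepsilon/64$.

Because $Y$ is independent of $Z$,
$$
\psi_r(z_1,\dots,z_6)=\tfrac1{16}\,\mathbb P(W_1=W_2|z_1,z_2)\{u_r(z_3)+u_r(z_6)\}\{u_r(z_4)+u_r(z_5)\}.
$$
The probability is $O(k)$-Lipschitz, while $u_r$ is bounded by $\varepsilon$ and is $8k\varepsilon$-Lipschitz. Hence $\psi_r$ has Lipschitz constant $O(k\varepsilon^2)=O(1)$ in each argument. ∎

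### S.4 Proof of Theorem 3

Discard cells of probability zero. Lemma 2 holds, with the same proof, when $\|\cdot\|_J$ is the $L_2(\pi_J^1)$ norm. Now $g_J=\Delta_J$ and $a_J\le q_J\le2a_J$. Put
$$
h_J=q_J\vartheta_J=V(\mu_J)/q_J\in[0,1],\qquad h=\sum_JP(J)h_J .
$$
We first show that
$$
h_J\le A\delta\ \text{ for }r\in\mathcal I,\qquad \mathbb E\{D(Z)|Z\in J\}\lesssim h_J+\delta\ \text{ for all }r.\tag{16}
$$

*Under (B2).* The quantity $V(\mu_J)$ is an average of $\psi_r$ over $J^6$, so it is within $\delta$ of $V(\mu_z)$ for $z\in J$. Lemma 1(i), applied to $(X,X)$, gives $a_z\ge1/A$, and hence $a_J\ge1/A$. Both claims follow.

*Under (B1).* For an inactive predictor, $|\Delta_J|\le\min(\delta^2,q_J)$, as in Step 2 above. So $h_J\le\delta^2$.

For the second claim, if $a_J\le2\delta$ then $D(z)\le3\delta$. Otherwise $a_z\ge a_J/2>\delta$, and
$$
V(\mu_z)\le2\int\Delta_J^2d\pi_z+18\delta^2 .
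$$
The signed measure $\sigma=\mu_J-\mu_J^X\otimes\mu_J^Y$ has total absolute mass at most $2q_J\le4a_J$, as one sees by replacing $X$ with an independent copy. Moreover,
$$
\Delta_J(B(w_1,w_2))^2=\iint1\{w_3,w_4\in B(w_1,w_2)\}\,\sigma(dw_3)\sigma(dw_4).
$$
As a condition on $w_2$, the event in the indicator has the form $\{\|x_1-x_2\|\ge u,\ \rho(y_1,y_2)\ge v\}$. A nonempty open ball is an increasing union of closed balls. By inclusion–exclusion, the probabilities of this event under $\mu_z$ and $\mu_J$ therefore differ by at most $3\delta$.

Replacing the law of $w_2$ by $\mu_J$ thus costs at most $48\delta a_J^2$. Averaging over $z$ gives
$$
\mathbb E\{V(\mu_Z)|Z\in J\}\le2V(\mu_J)+96\delta a_J^2+18\delta^2 .
$$
Division by $a_J/2$ proves (16). Since $D\le1$ outside the cells, Lemma 1 yields $\tau_r\lesssim h+\delta$.

Let $S=\sum_JM_J\vartheta_J$, whose mean given $\mathcal F$ is $\sum_Jn_Jh_J$. For $r\in\mathcal I$, apply Lemma 2 with $\omega=1/2$, and then (1) and (16). With probability at least $1-2e^{-\ell}$,
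$$
T_r^\circ\le L/2+2S+2\ell\le L+An\delta+4\ell\le nb_n .
$$

For $r\in\mathcal A$, use $m_J\ge(M_J-1)/2$ and $n_J\ge N_J/6-1$. Apply Lemma 2, then (1) to $S$, and then (1) to $\sum_JN_Jh_J$. With probability at least $1-3e^{-\ell}$,
$$
T_r^\circ\ge S/4-3L/4-2\ell\ge nh/96-L-3\ell .
$$
This exceeds $nb_n$ when $C_1$ is large. A union bound completes the proof. ∎
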